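\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newtheorem{notation}[equation]{Notation}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\QPS}{\mathbf{QPS}}
\newcommand{\MatPS}{\mathbf{MatPS}}
\newcommand{\FinPS}{\mathbf{FinPS}}
\newcommand{\BR}{\mathbb{BR}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\sto}{\rightsquigarrow}
\newcommand{\bloom}{\mathord{\rotatebox[origin=c]{180}{$!$}}}
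\newcommand{\shriek}{\mathord{!}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\End}{End}

\title{The information loss of a quantum channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the Fullwood--Parzygnat characterization of conditional information loss to state-preserving quantum channels between finite-dimensional $C^*$-algebras. We define semi-functoriality in this setting and prove that every non-negative semi-functor vanishing on channels with trivial input is a multiple of one quantity. This quantity is the conditional information loss on stochastic maps, and the input entropy minus the coherent information on channels between matrix algebras. Neither continuity nor convex linearity is assumed. If only matrix algebras are admitted, semi-functoriality says that the losses of two successive channels add when their environments are uncorrelated, and the solutions acquire one extra term, built from ranks. The proof rests on a theorem about finite-dimensional bipartite states: every symmetric function that is invariant under local isometries and obeys the chain rule of mutual information has the form $h(A)+h(B)-h(AB)$, where $h$ depends only on the spectrum. We also characterize the noise of a channel, among non-negative semi-functors, by an entropic Bayes' rule.
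\end{abstract}

\tableofcontents

\section{Introduction}

The conditional information loss of a stochastic map $f:(X,p)\sto(Y,q)$ between finite probability spaces is the number
\[
K(f)=H(p)-H(q)+H(f|p),
\]
where $H(p)$ is Shannon entropy and $H(f|p)=\sum_xp_xH(f_x)$ is conditional entropy. Building on the theorem of Baez, Fritz, and Leinster for deterministic maps~\cite{BFL}, Fullwood and Parzygnat~\cite{FP} showed that the non-negative multiples of $K$ are the only assignments $F$ with the following properties.
\begin{enumerate}
\itemsep0pt
\setcounter{enumi}{-1}
\item \underline{Positivity}: $F(f)\ge0$.
\item \underline{Semi-functoriality}: $F(g\circ f)=F(g)+F(f)$ whenever $(f,g)$ is a.e.\ coalescable, that is, whenever the input and the output almost surely determine the intermediate value.
\item \underline{Convex linearity}: $F$ takes weighted direct sums to weighted averages.
\item \underline{Continuity}: $F(f)$ depends continuously on $f$ and $p$.
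\item \underline{Blooming}: $F$ vanishes on maps out of the one-point space, which has nothing to lose.
\end{enumerate}

Is there such a theorem for quantum channels, and if so, which quantity does it select? Several candidates exist. Parzygnat~\cite{Pa} and Nakahira~\cite{Na} gave functorial characterizations of the von Neumann entropy difference, but this can be negative and sees only the initial and final states. Fullwood and Parzygnat~\cite{FP2} proposed an information discrepancy based on states over time, which can also be negative. Fullwood, Guo, and Yang~\cite{FGY} recently proposed minimizing the classical loss over preparations and measurements, and they note that there is still no agreed definition. An older candidate is the loss of Adami and Cerf~\cite{AC,Ce}, which is the input entropy minus the coherent information of Schumacher and Nielsen~\cite{SN}. As far as we know, no quantum measure of information loss has been derived from axioms like those above.

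We prove that conditions 0, 1, and 4 alone select the last candidate, in a form that also covers classical and hybrid systems. All systems in this paper are finite-dimensional.

To state the result, let $f$ be a channel between direct sums of matrix algebras that takes a state $\rho$ to a state $\sigma$. If $M_i$ are Kraus operators for $f$, each mapping one summand to one summand, then the \define{exchange matrix} of $f$ has entries $\vartheta(f)_{ii'}=\tr(M_i\rho M_{i'}^*)$. For a stochastic map, it is the joint distribution of input and output. For a channel between matrix algebras, it is the state of the environment~\cite{Sc}. Writing $S$ for von Neumann entropy and $p$ for the distribution of $\rho$ over the summands, we call
\[
K(f):=S(\rho)-S(\sigma)+H(f|\rho),\qquad\text{where}\qquad H(f|\rho):=S(\vartheta(f))-H(p),
\]
the \define{quantum information loss} of $f$.

We call a pair $(f,g)$ \define{coalescable} if $\vartheta(g\circ f)$ is the product of $\vartheta(f)$ and $\vartheta(g)$, conditioned on the classical part of the intermediate system. For stochastic maps this is exactly a.e.\ coalescability. For matrix algebras it says that the environments of $f$ and $g$ end up uncorrelated. With this meaning given to condition 1, our main results are the following.
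\begin{itemize}
\item On channels between finite-dimensional $C^*$-algebras, conditions 0, 1, and 4 hold if and only if $F=cK$ for some $c\ge0$ (Theorem~\ref{thm:main}).
\item On channels between matrix algebras only, they hold if and only if $F=aK+bK_0$ for some $a,b\ge0$, where $K_0$ is obtained from $K$ by replacing $S$ with $\log\rank$ (Theorem~\ref{thm:mat}).
\end{itemize}
No continuity, measurability, convex linearity, monotonicity, or additivity under tensor products is assumed. The first statement is false if one keeps only the stochastic maps (Remark~\ref{rmk:classical}). It also fixes the ratio between classical and quantum losses: discarding a maximally mixed qubit must cost exactly twice as much as discarding a fair bit.

The proof in~\cite{FP} copies the input of a stochastic map in order to reduce to~\cite{BFL}. A quantum input cannot be copied, so we proceed differently. We first turn $F$ into a function $\Phi(R;E)$ of the joint state of a reference system and the environment. Semi-functoriality becomes a chain rule that is valid only for independent environments. Using the quantum one-time pad~\cite{AMTW} and quantum secret sharing~\cite{CGL}, we remove the independence hypothesis. We find that $\Phi$ is symmetric and that all tripartite states satisfy
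\[
\Phi(A;B)+\Phi(AB;C)=\Phi(B;C)+\Phi(A;BC).
\]
We then solve this equation. Every symmetric solution that is invariant under local isometries equals $h(A)+h(B)-h(AB)$ for a function $h$ of the spectrum (Theorem~\ref{thm:chain}). Positivity enters only after this, through a theorem of Acz\'el, Forte, and Ng~\cite{AFN}.

This argument also characterizes quantum mutual information, up to scale and a rank term, by positivity, invariance under local isometries, and a weak form of the chain rule (Corollary~\ref{cor:mutual}). Earlier work in this direction includes Fullwood's characterization of classical mutual information, which assumes continuity~\cite{Fu}, and the treatment of chain rules as cocycle conditions by Baudot and Bennequin~\cite{BB}. The approach through monotonicity axioms, which admits large R\'enyi families, is surveyed in~\cite{RRBLT}.

Finally, Fullwood and Parzygnat obtained the conditional entropy by replacing condition 4 with the following one, where $\bloom_\rho$ prepares $\rho$ from the trivial system.
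\begin{itemize}
\item[$4'$.] \underline{Entropic Bayes' rule}: $F(f)+F(\bloom_\rho)=F(\overline f)+F(\bloom_\sigma)$ whenever $\overline f$ is a Bayesian inverse of $f$.
\end{itemize}
Taking $\overline f$ to be the Petz recovery map, we show that on finite-dimensional $C^*$-algebras conditions 0, 1, and $4'$ characterize $K(\overline f)$ up to scale (Theorem~\ref{thm:bayes}). This is the conditional entropy for stochastic maps and the noise of~\cite{AC,Ce} for matrix algebras.

\section{Categories of quantum channels}

This section introduces the domain categories and the quantum counterpart of the joint distribution. Hilbert spaces are complex, non-zero, and finite-dimensional.

\begin{definition}
A \define{quantum probability space} is a pair $(\mathcal A,\rho)$, where $\mathcal A=\bigoplus_{x\in X}\End(\Hil_x)$ is the algebra of block-diagonal operators on $\Hil=\bigoplus_{x\in X}\Hil_x$, and $\rho\in\mathcal A$ is a density operator. Its \define{classical part} is the distribution $p_x=\tr(P_x\rho)$, where $P_x$ projects onto $\Hil_x$. A morphism $f:(\mathcal A,\rho)\sto(\mathcal B,\sigma)$ is a completely positive trace-preserving map with $f(\rho)=\sigma$. These form a category $\QPS$.

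The full subcategory of objects with $|X|=1$ is denoted by $\MatPS$. The full subcategory of objects with $\Hil_x=\mathbb C$ for all $x$ is the category $\FinPS$ of~\cite{FP}.
\end{definition}

\begin{notation}
We abbreviate $(\mathcal A,\rho)$ to $\rho$. The objects $\rho,\sigma,\tau$ have index sets $X,Y,Z$ and classical parts $p,q,r$. The object $\bullet=(\mathbb C,1)$ is both initial and terminal. As in~\cite{FP}, the unique morphisms $\bloom_\rho:\bullet\sto\rho$ and $\shriek_\rho:\rho\sto\bullet$ are called the \define{bloom} and the \define{shriek} of $\rho$.
\end{notation}

\begin{definition}
A \define{Kraus family} for $f:\rho\sto\sigma$ is a finite family of operators $(M_i)$ such that $f(a)=\sum_iM_iaM_i^*$. Each index $i$ has a \define{type} $x\to y$, and $M_i$ maps the $x$-th summand of the input space to the $y$-th summand of the output space and vanishes on the other summands. The \define{exchange matrix} of $f$ is the density matrix
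\[
\vartheta(f)_{ii'}:=\tr(M_i\rho M_{i'}^*).
\]
\end{definition}

Applying Kraus' theorem to each component of $f$ shows that Kraus families exist and satisfy $\sum_iM_i^*M_i=1$. Any two of them, after padding with zeros, differ by a unitary matrix that mixes only indices of the same type. Hence the non-zero spectrum of $\vartheta(f)$ does not depend on the family. Note that $\vartheta(f)_{ii'}=0$ unless $i$ and $i'$ have the same type.

\begin{example}\label{ex:exchange}
For a stochastic map, the numbers $\sqrt{f_{yx}}$ form a Kraus family, and $\vartheta(f)=\diag(f_{yx}p_x)$. For a morphism of $\MatPS$, the operator $V=\sum_iM_i\otimes\ket i$ is a Stinespring isometry, and $\vartheta(f)$ is the marginal of $V\rho V^*$ on the second factor, the environment. Finally, let $(e_k)$ be an eigenbasis of $\rho$ adapted to the summands, with eigenvalues $\lambda_k$. Then $(\sqrt{\lambda_k}e_k)$ and $(e_k^*)$ are Kraus families for $\bloom_\rho$ and $\shriek_\rho$, and both exchange matrices equal $\diag(\lambda_k)$.
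\end{example}

\begin{definition}
The \define{quantum information loss} of $f:\rho\sto\sigma$ is
\[
K(f):=S(\rho)-S(\sigma)+H(f|\rho),
\]
where $S(\rho):=-\tr(\rho\log\rho)$ and $H(f|\rho):=S(\vartheta(f))-H(p)$.
\end{definition}

By Example~\ref{ex:exchange}, $K$ restricts to the conditional information loss on $\FinPS$. On $\MatPS$, it is $S(\rho)$ minus the coherent information $S(\sigma)-S(\vartheta(f))$. Moreover,
\begin{equation}\label{eq:Kbloom}
K(\bloom_\rho)=0\qquad\text{and}\qquad K(\shriek_\rho)=2S(\rho)-H(p).
\end{equation}

\section{Coalescable pairs of channels}

Here we extend coalescability to $\QPS$ and show that it describes precisely the pairs on which $K$ is additive.

Let $f:\rho\sto\sigma$ and $g:\sigma\sto\tau$ have Kraus families $(M_i)$ and $(L_j)$. Then $g\circ f$ has the Kraus family $(L_jM_i)$, indexed by the pairs $(i,j)$ of types $x\to y$ and $y\to z$ with a common $y$. Let $\alpha_y$ be the block of $\vartheta(f)$ on the indices ending at $y$, and let $\beta_y$ be the block of $\vartheta(g)$ on the indices starting at $y$. Both have trace $q_y$.

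\begin{definition}\label{def:coal}
The pair $(f,g)$ is \define{coalescable} if and only if $\vartheta(g\circ f)$, computed from the family $(L_jM_i)$, equals the conditional product
\[
\vartheta(f)\otimes_Y\vartheta(g):=\bigoplus_{y\in Y}\frac{\alpha_y\otimes\beta_y}{q_y},
\]
where a summand with $q_y=0$ is read as zero.
\end{definition}

A change of Kraus families pads both matrices with zeros and conjugates them by the same unitary. The definition therefore does not depend on these choices.

\begin{proposition}\label{prop:special}
A pair in $\MatPS$ is coalescable if and only if the joint state of its two environments is a product state. A pair in $\FinPS$ is coalescable if and only if it is a.e.\ coalescable in the sense of~\cite{FP}.
\end{proposition}

\begin{proof}
The first claim follows from Example~\ref{ex:exchange}. For the second, the pairs $(i,j)$ are the triples $(x,y,z)$, and the conditional product is $\diag(g_{zy}f_{yx}p_x)$. The matrix $\vartheta(g\circ f)$ has the same diagonal. Its only other possibly non-zero entries are those between $(x,y,z)$ and $(x,y',z)$ with $y\neq y'$, which equal $p_x\sqrt{g_{zy}f_{yx}g_{zy'}f_{y'x}}$. These all vanish exactly when, for each $z$ and each $x$ with $p_x>0$, at most one $y$ has $g_{zy}f_{yx}\ne0$. This is the criterion for a.e.\ coalescability in~\cite[Section~5]{FP}.
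\end{proof}

\begin{definition}
Let $\mathcal C$ be $\QPS$, $\MatPS$, or $\FinPS$. By a function $F:\mathcal C\to\BR$ (or $\BR_{\ge0}$) we mean an assignment of a real (or non-negative) number to every morphism. It is a \define{semi-functor} if and only if $F(g\circ f)=F(g)+F(f)$ for all coalescable pairs in $\mathcal C$. It is \define{normalized} if and only if $F(\bloom_\rho)=0$ for every object $\rho$ of $\mathcal C$.
\end{definition}

\begin{theorem}\label{thm:defect}
Every composable pair in $\QPS$ satisfies
\[
K(f)+K(g)-K(g\circ f)=D\big(\vartheta(g\circ f)\,\big\|\,\vartheta(f)\otimes_Y\vartheta(g)\big),
\]
where $D(\Theta\|\Gamma)=\tr\Theta(\log\Theta-\log\Gamma)$. Hence $K(g\circ f)\le K(f)+K(g)$, with equality if and only if $(f,g)$ is coalescable. Moreover, $K$ is a non-negative normalized semi-functor.
\end{theorem}

\begin{proof}
Put $\Theta=\vartheta(g\circ f)$ and $\Gamma=\vartheta(f)\otimes_Y\vartheta(g)$. Let $\Theta_y$ be the diagonal block of $\Theta$ on the pairs passing through $y$. Since $g$ preserves the trace and $f(\rho)=\sigma$, the two partial traces of $\Theta_y$ are $\alpha_y$ and $\beta_y$. It follows that the support of $\Theta$ lies in that of $\Gamma$, and that
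\begin{align*}
-\tr(\Theta\log\Gamma)&=\sum_y\big(-\tr(\alpha_y\log\alpha_y)-\tr(\beta_y\log\beta_y)+q_y\log q_y\big)\\
&=S(\vartheta(f))+S(\vartheta(g))-H(q).
\end{align*}
Subtracting $S(\Theta)$ gives the formula. The inequality and its equality case are Klein's inequality. Finally, \eqref{eq:Kbloom} gives $0=K(f\circ\bloom_\rho)\le K(f)+K(\bloom_\rho)=K(f)$.
\end{proof}

We record a few coalescable pairs for later use. Call a morphism \define{isometric} if it has a Kraus family with exactly one operator for each summand of its source, and these operators have mutually orthogonal ranges. One example is $\Ad_V(a)=VaV^*$ for an isometry $V$. Another is the inclusion $\iota_\rho:(\mathcal A,\rho)\sto(\End(\Hil),\rho)$. The \define{pinching} $\pi_\rho:(\End(\Hil),\rho)\sto(\mathcal A,\rho)$ is the morphism with Kraus family $(P_x)$.

\begin{lemma}\label{lem:easy}
The following pairs are coalescable whenever they are composable:
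\begin{enumerate}[i)]
\itemsep0pt
\item $(f,u)$, where $u$ is isometric;
\item $(\Ad_V,f)$, where $\Ad_V$ is in $\MatPS$;
\item $(\pi_\rho,f)$.
\end{enumerate}
A normalized semi-functor vanishes on isometric morphisms.
\end{lemma}

\begin{proof}
The exchange matrices of $u$, $\Ad_V$, and $\pi_\rho$ are $\diag(q)$, $(1)$, and $\diag(p)$. In each case the conditional product is therefore $\vartheta(f)$. The exchange matrix of the composite is also $\vartheta(f)$. In i), this holds because the Kraus operators $V_y$ of $u$ satisfy $V_{y'}^*V_y=\delta_{yy'}P_y$. In ii) it is immediate, and in iii) it holds because $M_iP_x=M_i$ when $i$ starts at $x$. For the last claim, apply i) with $f$ a bloom.
\end{proof}

\section{Reduction to bipartite states}

We now rewrite a normalized semi-functor on $\MatPS$ as a function of bipartite states, using the standard description of a channel by a reference system and an environment~\cite{Sc,Ce}.

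\begin{definition}
A \define{correlation function} $\Phi$ assigns a real number $\Phi(A;B)_\omega$ to every state $\omega$ on a tensor product $A\otimes B$ of Hilbert spaces. It is required to be unchanged when $\omega$ is replaced by $\Ad_{U\otimes V}(\omega)$ for isometries $U$ and $V$.
\end{definition}

\begin{notation}
For a state on several systems, an expression such as $\Phi(AB;C)$ denotes the value of $\Phi$ on the relevant marginal, with the indicated grouping. We omit the state when it is clear, and we write $\varnothing$ for a one-dimensional system. Two systems are \define{independent} if their joint marginal is a product state.
\end{notation}

\begin{definition}
A correlation function satisfies the \define{weak chain rule} if and only if $\Phi(\varnothing;E)=0$ for all states of $E$, and
\begin{equation}\label{eq:weak}
\Phi(R;E_1E_2)=\Phi(R;E_1)+\Phi(RE_1;E_2)
\end{equation}
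whenever $E_1$ and $E_2$ are independent. It is \define{symmetric} if and only if $\Phi(A;B)=\Phi(B;A)$ for all states. It satisfies the \define{chain rule} if and only if all tripartite states satisfy
\begin{equation}\label{eq:chain}
\Phi(A;B)+\Phi(AB;C)=\Phi(B;C)+\Phi(A;BC).
\end{equation}
\end{definition}

Let $f:(\End(A),\rho)\sto(\End(B),\sigma)$ be a morphism of $\MatPS$. A \define{dilation} of $f$ is a vector $\psi=(1\otimes V)\varphi\in R\otimes B\otimes E$, where $\varphi\in R\otimes A$ purifies $\rho$ and $V:A\to B\otimes E$ is a Stinespring isometry for $f$. The marginals $\psi_R$, $\psi_E$, and $\psi_{RE}$ have the same non-zero spectra as $\rho$, $\vartheta(f)$, and $\sigma$, respectively.

\begin{proposition}\label{prop:reduce}
Let $F:\MatPS\to\BR$ be a normalized semi-functor. There is a correlation function $\Phi$ satisfying the weak chain rule such that $F(f)=\Phi(R;E)_\psi$ for every morphism $f$ and every dilation $\psi$ of $f$. If $F\ge0$, then $\Phi\ge0$.
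\end{proposition}

\begin{proof}
For a state $\chi$ on $B\otimes E$, let $\Lambda(\chi)$ be the value of $F$ on the partial trace $\tr_E:\chi\sto\chi_B$. Isometries $U:B\to B'$ and $W:E\to E'$ satisfy
\[
\tr_{E'}\circ\Ad_{U\otimes W}=\Ad_U\circ\tr_E.
\]
By Lemma~\ref{lem:easy}, $\Lambda$ is therefore invariant under local isometries.

Given a state $\omega$ on $R\otimes E$, choose a purification $\psi\in R\otimes B\otimes E$ and set $\Phi(R;E)_\omega:=\Lambda(\psi_{BE})$. Any two purifications are related by an isometry of the purifying system, and an isometry on $R$ does not change $\psi_{BE}$. So $\Phi$ is a well-defined correlation function, and each of its values is a value of $F$.

If $\psi$ is a dilation of $f$, then $f=\tr_E\circ\Ad_V$ and $\psi_{BE}=V\rho V^*$. Lemma~\ref{lem:easy} gives $F(f)=\Phi(R;E)_\psi$. Taking $f$ to be a bloom shows that $\Phi(\varnothing;E)=0$.

Finally, consider a state on $RE_1E_2$ in which $E_1$ and $E_2$ are independent, and purify it by a system $C$. Tracing out $E_1$ from $CE_2E_1$ and then $E_2$ from $CE_2$ is a coalescable pair, by Proposition~\ref{prop:special}. The values of $F$ on the first map, the second map, and the composite are $\Phi(R;E_1)$, $\Phi(RE_1;E_2)$, and $\Phi(R;E_1E_2)$. This proves~\eqref{eq:weak}.
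\end{proof}

\section{One-time pads and secret sharing}

Equation~\eqref{eq:weak} applies only to special states. In this section we show that it nevertheless constrains all of them.

\begin{theorem}\label{thm:weak}
A correlation function satisfying the weak chain rule vanishes on product states, is symmetric, and satisfies the chain rule.
\end{theorem}

The proof uses three lemmas. Throughout this section, $\Phi$ satisfies the weak chain rule.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}[i)]
\itemsep0pt
\item If $A$ and $B$ are independent, then $\Phi(A;B)=0$.
\item If $X$ is independent of $AB$, then $\Phi(AX;B)=\Phi(A;XB)=\Phi(A;B)$.
\item If $AB$ is independent of $A'B'$, then $\Phi(AA';BB')=\Phi(A;B)+\Phi(A';B')$.
\item If $A$ and $B$ are independent, then for any further system $R$,
\begin{equation}\label{eq:swap}
\Phi(R;A)+\Phi(RA;B)=\Phi(R;B)+\Phi(RB;A).
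\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For i), take $R=\varnothing$ in~\eqref{eq:weak}. For iv), both sides of~\eqref{eq:swap} equal $\Phi(R;AB)$. For ii), expand $\Phi(A;XB)$ in both orders:
\[
\Phi(A;X)+\Phi(AX;B)=\Phi(A;XB)=\Phi(A;B)+\Phi(AB;X).
\]
The first and last terms vanish by i). For iii), write $\Phi(AA';BB')=\Phi(AA';B)+\Phi(AA'B;B')$ and apply ii) to each term.
\end{proof}

\begin{lemma}\label{lem:pad}
Equation~\eqref{eq:swap} holds for every state $\omega$ on $RAB$ whose marginal on $A$ is maximally mixed.
\end{lemma}

\begin{proof}
We encrypt $A$ with the quantum one-time pad~\cite{AMTW}. Let $d=\dim A$, and let $U_1,\dots,U_{d^2}$ be the Weyl unitaries on $A$, so that $d^{-2}\sum_xU_xaU_x^*=\tr(a)1/d$ for all operators $a$. Adjoin a key register $X$ and put
\[
\omega':=\frac1{d^2}\sum_x\proj x\otimes U_x\omega U_x^*.
\]
In $\omega'$, the system $A$ is independent of $B$. The key $X$ is independent of $RB$, whose marginal is unchanged. The key is also independent of $A$, because $\omega_A=1/d$.

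The state $\omega'$ is obtained from $\omega$ by adjoining an independent system $X$ and then applying a unitary on $XA$. Lemma~\ref{lem:basic}~ii) thus gives
\[
\Phi(RX;B)_{\omega'}=\Phi(R;B)_\omega\qquad\text{and}\qquad\Phi(RXA;B)_{\omega'}=\Phi(RA;B)_\omega.
\]
If $Q$ denotes either $R$ or $RB$, then~\eqref{eq:weak} and Lemma~\ref{lem:basic} give
\[
\Phi(QX;A)_{\omega'}=\Phi(Q;XA)_{\omega'}-\Phi(Q;X)_{\omega'}=\Phi(Q;A)_\omega.
\]
Now apply Lemma~\ref{lem:basic}~iv) to $\omega'$, with $RX$ in place of $R$, and substitute these four identities.
\end{proof}

\begin{lemma}\label{lem:share}
Every Hilbert space $A$ admits an isometry into a product $Q_1\otimes Q_2\otimes Q_3$ under which the image of any state has maximally mixed marginals on $Q_1$, $Q_2$, and $Q_3$.
\end{lemma}

\begin{proof}
This is the threshold scheme of Cleve, Gottesman, and Lo~\cite{CGL}. Embed $A$ in $\mathbb C^d$ with $d$ odd, and use the map
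\[
\ket s\longmapsto d^{-1/2}\sum_{k\in\mathbb Z/d}\ket{k}\ket{k+s}\ket{k+2s}.
\]
Any two of the three coordinates determine $(k,s)$. Hence the map is an isometry, and tracing out two factors from the image of $\ket s\langle s'|$ leaves $\delta_{ss'}1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The first claim is Lemma~\ref{lem:basic}~i). Let a state on $ABC$ be given. Local isometries do not change any of the quantities involved. By Lemma~\ref{lem:share}, we may therefore assume that each of $A$, $B$, and $C$ is a tensor product of systems with maximally mixed marginals, which we call shares.

For distinct shares $Q_1,\dots,Q_n$, write $Q_{<k}=Q_1\cdots Q_{k-1}$ and $Q_{\le k}=Q_{<k}Q_k$, and set
\[
T(Q_1\cdots Q_n):=\sum_{k=1}^n\Phi(Q_{<k};Q_k).
\]
By Lemma~\ref{lem:pad}, this sum is unchanged when two adjacent shares are swapped. So it depends only on the set of shares.

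Let $Q=Q_1\cdots Q_n$, and let $Q'$ be a set of shares disjoint from $Q$. Since $Q_k$ is maximally mixed, Lemma~\ref{lem:pad} also gives
\[
\Phi(Q_{\le k};Q')-\Phi(Q_{<k};Q')=\Phi(Q'Q_{<k};Q_k)-\Phi(Q_{<k};Q_k).
\]
Summing over $k$, we obtain
\[
\Phi(Q;Q')=T(QQ')-T(Q')-T(Q).
\]
This expression is symmetric in $Q$ and $Q'$. It also shows that both sides of~\eqref{eq:chain} equal $T(ABC)-T(A)-T(B)-T(C)$.
\end{proof}

\section{Solving the chain rule}

A bipartite state has many local-unitary invariants besides its spectrum and those of its marginals. We now show that a symmetric solution of the chain rule can depend on none of them.

\begin{definition}
A \define{spectral function} $h$ assigns a real number to each density operator, and depends only on its non-zero eigenvalues, counted with multiplicity. We also apply $h$ to probability vectors. It is \define{additive} if and only if $h(\rho\otimes\sigma)=h(\rho)+h(\sigma)$ for all $\rho$ and $\sigma$.
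\end{definition}

\begin{theorem}\label{thm:chain}
A correlation function $\Phi$ is symmetric and satisfies the chain rule if and only if
\begin{equation}\label{eq:cob}
\Phi(A;B)_\omega=h(\omega_A)+h(\omega_B)-h(\omega_{AB})
\end{equation}
for some spectral function $h$. This function is unique: $h(p)$ is the value of $\Phi$ on the state $\sum_xp_x\proj x\otimes\proj x$.
\end{theorem}

Every function of the form~\eqref{eq:cob} is symmetric, satisfies~\eqref{eq:chain}, and determines $h$ as stated. For the converse, define $h$ by the stated formula, and let $\Psi$ be the left side of~\eqref{eq:cob} minus the right side. Then $\Psi$ is a symmetric correlation function that satisfies the chain rule and vanishes on all states $\sum_xp_x\proj x\otimes\proj x$. We must show that $\Psi=0$. We do so first when both systems are classical, and then when one of them is.

\begin{lemma}\label{lem:cc}
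$\Psi$ vanishes on every state that is diagonal in a product basis. Moreover, $\Psi$ is additive under tensor products of bipartite states.
\end{lemma}

\begin{proof}
We describe diagonal states by random variables, each occurrence of a variable having its own register. By construction, $\Psi(X;X)=0$. Suppose that $X$ is a function of $Y$. The chain rule for the registers $X,X,Y$ reads
\[
\Psi(X;X)+\Psi(XX;Y)=\Psi(X;Y)+\Psi(X;XY).
\]
The isometries $\ket x\mapsto\ket x\ket x$ and $\ket y\mapsto\ket{x(y)}\ket y$ show that $\Psi(XX;Y)$ and $\Psi(X;XY)$ both equal $\Psi(X;Y)$. Hence $\Psi(X;Y)=0$.

For arbitrary $X$ and $Y$, put $Z=(X,Y)$. In the identity
\[
\Psi(X;Y)+\Psi(XY;Z)=\Psi(Y;Z)+\Psi(X;YZ),
\]
the last three terms vanish by the case just treated. This proves the first claim.

In particular, $\Psi$ vanishes on product states. Its chain rule then implies the weak chain rule, and Lemma~\ref{lem:basic}~iii) gives additivity.
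\end{proof}

An \define{ensemble} on $R$ is a finite family $a=(a_y)_{y\in Y}$ of positive operators on $R$ whose traces sum to $1$. We write $[a]$ for the value $\Psi(Y;R)$ on the state $\sum_y\proj y\otimes a_y$.

\begin{lemma}\label{lem:cq}
Every ensemble satisfies $[a]=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cc}, this holds when the $a_y$ commute with one another.

For a function $\kappa:Y\to X$, define the merged ensemble on $R$ and the labelled ensemble on $XR$ by
\[
\kappa_*a:=\Big(\sum_{\kappa(y)=x}a_y\Big)_{x\in X}
\qquad\text{and}\qquad
a^\kappa:=\big(\proj{\kappa(y)}\otimes a_y\big)_{y\in Y}.
\]
For the state $\sum_y\proj y\otimes\proj{\kappa(y)}\otimes a_y$, the chain rule reads
\[
\Psi(Y;X)+\Psi(YX;R)=\Psi(X;R)+\Psi(Y;XR).
\]
The first term vanishes by Lemma~\ref{lem:cc}, and the second is $[a]$ by invariance under isometries. Thus
\begin{equation}\label{eq:group}
[a]=[\kappa_*a]+[a^\kappa].
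\end{equation}

\smallskip\noindent
\underline{One non-commuting pair}. Suppose that $a_1$ and $a_2$ are supported in a two-dimensional subspace $D$, and that the other $a_y$ commute with one another and are supported in $D^\perp$. Choose an axis perpendicular to the Bloch vectors of $a_1$ and $a_2$. Rotation through a half turn about this axis reverses both vectors. So there is a unitary $U$, preserving $D$ and equal to the identity on $D^\perp$, such that
\[
Ua_yU^*=\tr(a_y)1_D-a_y\qquad(y=1,2).
\]
Consider the doubled ensemble $c_{(y,s)}=\frac12U^sa_yU^{-s}$, where $s\in\{0,1\}$. We compute $[c]$ from~\eqref{eq:group} in two ways.

First take $\kappa(y,s)=y$. The ensemble $\kappa_*c$ commutes, because its first two members are multiples of $1_D$. The ensemble $c^\kappa$ commutes, because each $a_y$ commutes with $Ua_yU^*$. Hence $[c]=0$.

Next take $\kappa(y,s)=s$. The two members of $\kappa_*c$ commute, since they agree on $D^\perp$ and sum to a multiple of the identity on $D$. After we apply the local unitary $\sum_s\proj s\otimes U^{-s}$, the state of $c^\kappa$ becomes the tensor product of the state of $a$ with $\frac12\sum_s\proj s\otimes\proj s$. Lemma~\ref{lem:cc} gives $[c]=[c^\kappa]=[a]$. Therefore $[a]=0$.

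\smallskip\noindent
\underline{Pure states}. Suppose that $a_y=v_yv_y^*$ for vectors $v_1,\dots,v_n$, some of which may be zero. We may assume $n\ge2$. Let $\kappa$ identify two indices $y,y'$ and no others. Then $a^\kappa$ either commutes or is of the kind just treated, so $[a]=[\kappa_*a]$.

The ensemble $\kappa_*a$ involves $v_y$ and $v_{y'}$ only through $v_yv_y^*+v_{y'}v_{y'}^*$. Hence $[a]$ is unchanged when these two vectors are mixed by a $2\times2$ unitary matrix. Such two-level unitaries generate $\mathrm U(n)$. So if $V$ is the matrix with columns $v_y$, we may replace $V$ by $VW$ for any $W\in\mathrm U(n)$, which is the familiar unitary freedom in ensembles~\cite{HJW}. Choose $W$ so that $W^*V^*VW$ is diagonal. The new vectors are orthogonal, so the new ensemble commutes and $[a]=0$.

\smallskip\noindent
\underline{General ensembles}. Decompose each member of $a$ into mutually orthogonal operators of rank at most one. This gives an ensemble $b$ and a function $\kappa$ such that $\kappa_*b=a$ and $b^\kappa$ commutes. By~\eqref{eq:group} and the previous case, $[a]=[b]-[b^\kappa]=0$.
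\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $t(\rho)$ be the value of $\Psi$ on a pure bipartite state with marginal $\rho$. By the Schmidt decomposition and Lemma~\ref{lem:cc}, $t$ is an additive spectral function.

Let $\omega$ be a state on $AB$, and let $\psi$ purify it by a system $C$. Choose any orthonormal eigenbasis $(e_y)$ of $\omega_B$. Then $\psi=\sum_y\psi_y\otimes e_y$ with mutually orthogonal vectors $\psi_y\in A\otimes C$. Put $a_y=\tr_C(\psi_y\psi_y^*)$. We claim that
\begin{equation}\label{eq:measure}
\Psi(A;B)_\omega=t\Big(\bigoplus_ya_y\Big)-t(\omega_{AB}).
\end{equation}

To see this, apply the isometry $e_y\mapsto\ket y\ket y$ from $B$ into two registers $YY'$. Two instances of the chain rule for the resulting pure state on $AYY'C$ are
\begin{align*}
\Psi(A;Y)+\Psi(AY;Y')&=\Psi(Y;Y')+\Psi(A;YY'),\\
\Psi(AY;Y')+\Psi(AYY';C)&=\Psi(Y';C)+\Psi(AY;Y'C).
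\end{align*}
The marginal on $YY'$ is diagonal because the $\psi_y$ are orthogonal, so $\Psi(Y;Y')=0$. The marginals on $AY$ and $Y'C$ are states of ensembles, because one copy of $y$ has been traced out. So $\Psi(A;Y)=\Psi(Y';C)=0$, by Lemma~\ref{lem:cq} and symmetry. Finally,
\[
\Psi(A;YY')=\Psi(A;B)_\omega,\qquad\Psi(AYY';C)=t(\omega_{AB}),\qquad\Psi(AY;Y'C)=t\Big(\bigoplus_ya_y\Big).
\]
Eliminating $\Psi(AY;Y')$ proves~\eqref{eq:measure}.

It remains to show that $t=0$, and for this we use the freedom in the eigenbasis. Let $p=(p_1,\dots,p_n)$ be a probability vector and put $m=2^n$. On $(\mathbb C^2)^{\otimes n}$, consider the Jordan--Wigner matrices
\[
\gamma_k=\mathsf Z^{\otimes(k-1)}\otimes\mathsf X\otimes1^{\otimes(n-k)}\qquad(k=1,\dots,n),
\]
where $\mathsf X$ and $\mathsf Z$ are Pauli matrices. They are real, symmetric, and pairwise anticommuting, and $\gamma_k^2=1$. Hence
\[
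O:=\sum_k\sqrt{p_k}\,\gamma_k
\]
is an orthogonal matrix. Since $\gamma_k$ flips the $k$-th bit up to sign, each column of $O$ has the entries $\pm\sqrt{p_1},\dots,\pm\sqrt{p_n}$ in distinct positions, and zeros elsewhere.

Take $\psi=m^{-1/2}\sum_s\ket s\ket s\ket s$ on $ABC$, with $s$ running over $\{0,1\}^n$. The marginal $\omega_{AB}$ is diagonal, and its non-zero spectrum is the uniform distribution $u_m$. Since $\omega_B$ is maximally mixed, we may use the eigenbasis $e_y=O\ket y$. Then $a_y=m^{-1}\sum_sO_{sy}^2\proj s$, so $\bigoplus_ya_y$ has the same non-zero spectrum as $u_m\otimes p$. Lemma~\ref{lem:cc} and~\eqref{eq:measure} give
\[
0=t(u_m\otimes p)-t(u_m)=t(p).
\]
Thus $t=0$, and~\eqref{eq:measure} shows that $\Psi=0$.
\end{proof}

\begin{remark}
In particular, the quantum mutual information $S(\omega_A)+S(\omega_B)-S(\omega_{AB})$ is the only symmetric correlation function that satisfies the chain rule and agrees with Shannon's mutual information on classical states.
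\end{remark}

\section{An intrinsic characterization of quantum information loss}

We first describe real-valued semi-functors, and only then impose positivity. If $F$ is any semi-functor, then $F(\mathrm{id}_\bullet)=0$, because the pair $(\mathrm{id}_\bullet,\mathrm{id}_\bullet)$ is coalescable. Hence
\begin{equation}\label{eq:normalize}
F^\circ(f):=F(f)+F(\bloom_\rho)-F(\bloom_\sigma)
\end{equation}
is a normalized semi-functor. It is therefore enough to describe the normalized ones.

\begin{theorem}\label{thm:structure}
The normalized semi-functors $F:\MatPS\to\BR$ are exactly the functions
\begin{equation}\label{eq:structure}
F(f)=h(\rho)-h(\sigma)+h(\vartheta(f)),
\end{equation}
where $h$ is an additive spectral function, and $F$ determines $h$. If $F:\QPS\to\BR$ is a normalized semi-functor whose restriction to $\MatPS$ corresponds to $h$, then every morphism of $\QPS$ satisfies
\begin{equation}\label{eq:hybrid}
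F(f)=h(\rho)-h(\sigma)+h(\vartheta(f))-h(p).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi$ be given by Proposition~\ref{prop:reduce}. By Theorems~\ref{thm:weak} and~\ref{thm:chain}, it has the form~\eqref{eq:cob}, and $h$ is additive because $\Phi$ vanishes on product states. Evaluating $\Phi$ on a dilation of $f$ gives~\eqref{eq:structure}. An additive $h$ vanishes on pure states, so $F(\shriek_\rho)=2h(\rho)$, which determines $h$. Conversely, \eqref{eq:structure} defines a normalized semi-functor by Definition~\ref{def:coal} and Example~\ref{ex:exchange}.

Now let $F$ be defined on $\QPS$. Lemma~\ref{lem:easy} gives
\[
F(\iota_\sigma\circ f\circ\pi_\rho)=F(f)+F(\pi_\rho)\qquad\text{and}\qquad F(\iota_\rho\circ\pi_\rho)=F(\pi_\rho).
\]
Both composites lie in $\MatPS$, and their exchange matrices are $\vartheta(f)$ and $\diag(p)$. Apply~\eqref{eq:structure} to both and subtract.
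\end{proof}

Positivity will be used through the following classical result, which has no regularity hypothesis.

\begin{theorem}[Acz\'el--Forte--Ng~\cite{AFN}]\label{thm:AFN}
Let $h$ be a real function of finite probability vectors that is invariant under permutations and under appending zeros. Suppose that $h(w)\le h(w')+h(w'')$ for every joint distribution $w$ with marginals $w'$ and $w''$, with equality when $w=w'\otimes w''$. Then there are constants $a,b\ge0$ such that
\[
h(p)=aH(p)+b\log|\{x:p_x>0\}|.
\]
\end{theorem}

\begin{corollary}[Characterization of mutual information]\label{cor:mutual}
A correlation function is non-negative and satisfies the weak chain rule if and only if it has the form
\[
\Phi(A;B)_\omega=a\big(S(\omega_A)+S(\omega_B)-S(\omega_{AB})\big)+b\log\frac{\rank\omega_A\,\rank\omega_B}{\rank\omega_{AB}}
\]
with $a,b\ge0$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:weak} and~\ref{thm:chain}, the weak chain rule gives~\eqref{eq:cob} with $h$ additive. Non-negativity on diagonal states is the remaining hypothesis of Theorem~\ref{thm:AFN}, so $h=aS+b\log\rank$.

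Conversely, both terms satisfy the chain rule and vanish on product states, so they satisfy the weak chain rule. The first is non-negative by subadditivity of $S$. The second is non-negative because the support of $\omega_{AB}$ lies in that of $\omega_A\otimes\omega_B$.
\end{proof}

\begin{theorem}[Channels between matrix algebras]\label{thm:mat}
A function $F:\MatPS\to\BR_{\ge0}$ is a normalized semi-functor if and only if $F=aK+bK_0$ with $a,b\ge0$, where
\[
K_0(f):=\log\frac{\rank\rho\,\rank\vartheta(f)}{\rank\sigma}.
\]
In this case, $b=0$ if and only if $F(\shriek_{\diag(1-\varepsilon,\varepsilon)})\to0$ as $\varepsilon\to0^+$.
\end{theorem}

\begin{proof}
If $F$ is a normalized semi-functor, combine Proposition~\ref{prop:reduce} with Corollary~\ref{cor:mutual}. Conversely, $K$ and $K_0$ are normalized semi-functors by Theorem~\ref{thm:structure}, and they are non-negative by Corollary~\ref{cor:mutual} applied to a dilation. The limit in the last claim equals $2b\log2$.
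\end{proof}

Admitting classical systems removes the rank term without any limit condition.

\begin{theorem}[Characterization of quantum information loss]\label{thm:main}
Let $F:\QPS\to\BR_{\ge0}$ be a function with the following two properties.
\begin{enumerate}
\itemsep0pt
\item $F(g\circ f)=F(g)+F(f)$ for every coalescable pair $(f,g)$.
\item $F(\bloom_\rho)=0$ for every object $\rho$.
\end{enumerate}
Then $F=cK$ for some $c\ge0$. Conversely, each such multiple is non-negative and has both properties.
\end{theorem}

\begin{proof}
The converse is part of Theorem~\ref{thm:defect}. For the direct statement, Theorems~\ref{thm:structure} and~\ref{thm:mat} show that $F$ is given by~\eqref{eq:hybrid} with $h=aS+b\log\rank$ and $a,b\ge0$. We must show that $b=0$.

Give $X=\{0,0',1\}$ the uniform distribution. Let $f:X\to\{0,1\}$ send $0$ and $0'$ to $0$, and send $1$ to $1$. Let $g:\{0,1\}\sto\{0,1,1'\}$ send $0$ to $0$, and send $1$ to the uniform distribution on $\{1,1'\}$. The pair $(f,g)$ is coalescable by Proposition~\ref{prop:special}, since $f$ is deterministic.

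The ranks of $\vartheta(f)$, $\vartheta(g)$, $\diag(q)$, and $\vartheta(g\circ f)$ are $3$, $3$, $2$, and $4$. As $K$ is additive on this pair,
\[
0=F(f)+F(g)-F(g\circ f)=b\log\frac{3\cdot3}{2\cdot4}.
\]
Hence $b=0$ and $F=aK$.
\end{proof}

The class of coalescable pairs cannot be enlarged.

\begin{corollary}
If a normalized semi-functor $F:\QPS\to\BR_{\ge0}$ is additive on even one composable pair that is not coalescable, then $F=0$.
\end{corollary}

\begin{proof}
We have $F=cK$, and $K$ is strictly subadditive on such a pair by Theorem~\ref{thm:defect}.
\end{proof}

If positivity and normalization are replaced by a triangle inequality, the dependence on the channel is still forced.

\begin{corollary}
A semi-functor $F:\QPS\to\BR$ satisfies $F(g\circ f)\le F(g)+F(f)$ for all composable pairs if and only if
\[
F(f)=cH(f|\rho)+G(\rho)-G(\sigma)
\]
for some $c\ge0$ and some real function $G$ on objects.
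\end{corollary}

\begin{proof}
The inequality for the pair $(\bloom_\rho,f)$ says that $F^\circ(f)\ge0$, with $F^\circ$ as in~\eqref{eq:normalize}. So $F^\circ=cK$ by Theorem~\ref{thm:main}, and we may take $G(\rho)=cS(\rho)-F(\bloom_\rho)$. The converse follows from Theorem~\ref{thm:defect}.
\end{proof}

\begin{remark}\label{rmk:classical}
Theorem~\ref{thm:main} fails with $\FinPS$ in place of $\QPS$, as an example of Dar\'oczy and Maksa~\cite{DM} shows. Let $d$ be a non-zero derivation of the field $\mathbb R$, which exists by the axiom of choice, and put
\[
J(p)=\sum_{p_x>0}\frac{d(p_x)^2}{p_x}.
\]
In random-variable notation, the Leibniz rule and $d(1)=0$ give
\[
J(X,Y)=J(Y)+\sum_yq_yJ(X|Y=y).
\]
So $F(f):=J(X,Y)-J(Y)$ is non-negative and vanishes on blooms. For a coalescable pair, the same identity and the Markov property give
\[
J(X,Z)=J(X,Y,Z)=J(X,Y)+J(Y,Z)-J(Y),
\]
so $F$ is a semi-functor. It is non-zero, yet it vanishes on the shriek of a fair coin. By Theorem~\ref{thm:main}, it does not extend to a non-negative normalized semi-functor on $\QPS$.
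\end{remark}

\section{A Bayesian characterization of quantum noise}

We end with the dual of Theorem~\ref{thm:main}. Bayes' rule $\overline f_{xy}q_y=f_{yx}p_x$ has the following counterpart for Kraus operators.

\begin{definition}
A \define{Bayesian inverse} of $f:\rho\sto\sigma$ is a morphism $\overline f:\sigma\sto\rho$ such that $f$ and $\overline f$ have Kraus families $(M_i)$ and $(\overline M_i)$, with the same indices and opposite types, satisfying
\begin{equation}\label{eq:petz}
\overline M_i\,\sigma^{1/2}=\rho^{1/2}M_i^*.
\end{equation}
Here the bar marks the reversed direction, not complex conjugation.
\end{definition}

On the support of $\sigma$, such an $\overline f$ is the Petz recovery map~\cite{Pe,BK}.

\begin{lemma}\label{lem:petz}
The following statements hold.
\begin{enumerate}[i)]
\itemsep0pt
\item Every morphism has a Bayesian inverse.
\item If $\overline f$ is a Bayesian inverse of $f$, then $f$ is one of $\overline f$. For Kraus families as in~\eqref{eq:petz}, $\vartheta(\overline f)$ is the transpose of $\vartheta(f)$.
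\item For a composable pair $(f,g)$, the morphism $\overline f\circ\overline g$ is a Bayesian inverse of $g\circ f$. The pair $(f,g)$ is coalescable if and only if $(\overline g,\overline f)$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
For i), put $\overline M_i=\rho^{1/2}M_i^*\sigma^{-1/2}$, with the inverse taken on the support of $\sigma$. Then~\eqref{eq:petz} holds because $M_i\rho M_i^*\le\sigma$. The sum $\sum_i\overline M_i^*\overline M_i$ is the support projection of $\sigma$. Complete the family to a trace-preserving one by operators that vanish on this support, and set $M_i=0$ for the new indices. By~\eqref{eq:petz}, the resulting channel takes $\sigma$ to $\rho$.

For ii), the first claim follows by taking adjoints in~\eqref{eq:petz}. For the second,
\[
\tr(\overline M_i\sigma\overline M_{i'}^*)=\tr(\rho^{1/2}M_i^*M_{i'}\rho^{1/2})=\vartheta(f)_{i'i}.
\]

For iii), we have $\overline M_i\overline L_j\tau^{1/2}=\overline M_i\sigma^{1/2}L_j^*=\rho^{1/2}(L_jM_i)^*$, which is the first claim. By ii), the equation defining coalescability of $(\overline g,\overline f)$ is then the transpose of the one for $(f,g)$, with the two tensor factors exchanged.
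\end{proof}

\begin{definition}
The \define{quantum noise} of $f:\rho\sto\sigma$ is
\[
N(f):=K(\overline f)=S(\sigma)-S(\rho)+S(\vartheta(f))-H(q).
\]
\end{definition}

By Theorem~\ref{thm:defect} and Lemma~\ref{lem:petz}, $N$ is a non-negative semi-functor. On $\FinPS$ it is the conditional entropy $H(f|p)$, and on $\MatPS$ it is the noise of~\cite{AC,Ce}.

\begin{theorem}\label{thm:bayes}
For a semi-functor $F:\QPS\to\BR_{\ge0}$, the following are equivalent.
\begin{enumerate}[(a)]
\itemsep0pt
\item $F(f)+F(\bloom_\rho)=F(\overline f)+F(\bloom_\sigma)$ for every $f:\rho\sto\sigma$ and every Bayesian inverse $\overline f$.
\item $F(\shriek_\rho)=0$ for every object $\rho$.
\item $F=cN$ for some $c\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the duality argument of~\cite[Sections~8 and~9]{FP}.

(a)$\Rightarrow$(b). The Bayesian inverse of $\shriek_\rho$ is $\bloom_\rho$. So (a) gives $F(\shriek_\rho)=F(\mathrm{id}_\bullet)=0$.

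(b)$\Rightarrow$(c). By~\eqref{eq:normalize} and Theorem~\ref{thm:structure}, the value of $F$ on a morphism depends only on its source, its target, and the non-zero spectrum of its exchange matrix. By Lemma~\ref{lem:petz}, the assignment $\overline F(f):=F(\overline f)$ is therefore well defined and is a non-negative semi-functor. It is normalized by (b), so Theorem~\ref{thm:main} gives $\overline F=cK$. Hence $F(f)=\overline F(\overline f)=cN(f)$.

(c)$\Rightarrow$(a). Since $N(\bloom_\rho)=2S(\rho)-H(p)$, we have
\[
N(f)+N(\bloom_\rho)=S(\rho)+S(\sigma)+S(\vartheta(f))-H(p)-H(q).
\]
By Lemma~\ref{lem:petz}, the right side is also $N(\overline f)+N(\bloom_\sigma)$.
\end{proof}

\end{document}
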